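# Stateless Distributed Averaging in Linear Time via Clipping from Below

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging is the basic communication step of decentralized optimization. In its stateless form, each of $n$ nodes stores one real number and repeatedly replaces it by a fixed function of that number and those of its neighbors. Olshevsky and Tsitsiklis proved that differentiable rules of this kind need $\Omega(n^2\log(1/\varepsilon))$ rounds, even on a fixed line. They asked whether a quadratic bound also holds for piecewise-smooth or continuous rules. We show that it fails on the line for piecewise-smooth rules with jumps. Building on the lower clipping threshold of the $BiClip$ optimizer, we construct a piecewise-affine rule, $LadderClip$, that reaches the exact average from every initial vector in $4n+2$ rounds on the line, and in $8h+2$ rounds on any graph of radius $h$. The jump created by clipping from below is necessary, since the quadratic bound on the line extends to all piecewise-smooth rules that are continuous near one consensus state. Finally, we prove that every continuous algorithm needs quadratic time in the worst case over sequences of connected graphs.

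## 1 Introduction

Distributed training, sensor fusion and load balancing all require a network to agree on the average of locally held values. The simplest protocols are **stateless**: a node keeps only its current estimate, with no momentum, history or round counter. Such protocols need no initialization, but the known ones take order $n^2$ rounds on a line of $n$ nodes.

Olshevsky and Tsitsiklis (2011) showed that this is unavoidable for differentiable updates, and suggested that additional memory is crucial for doing better. Their first open question, also recorded in Olshevsky (2010, §6.5), asks whether smoothness can be weakened "perhaps only to the requirement that it be piecewise-smooth or continuous" while retaining an $\Omega(n^2)$ lower bound. We know of no subsequent answer for either class.

Our starting point comes from stochastic optimization. Lee, Zaheer and Li (2025) introduced $BiClip$, which replaces the stored statistics of an adaptive optimizer by a coordinate-wise nonlinearity. Its distinctive feature is a *lower* threshold, which raises every small nonzero signal to a prescribed magnitude. In a network this has a second use: the amplified signal has a known size, so neighboring edges can recognize it and separate it from the data.

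We obtain three results.

- **A fast stateless rule.** $LadderClip$ computes the exact average on any fixed connected graph, in a number of rounds that is optimal up to a constant factor (Theorem 1).
- **Necessity of the lower threshold.** On the line, the quadratic bound holds for continuous piecewise-smooth rules (Theorem 2). A faster piecewise-affine rule that fixes consensus states must clip from below (Corollary 2).
- **A lower bound for all continuous algorithms.** In the worst case over graph sequences, which is how Olshevsky and Tsitsiklis define convergence time, continuity alone implies the quadratic bound. If single rounds may be disconnected, no regularity is needed (Theorem 3).

## 2 Related Works

**Lower Bounds for Averaging.** Quadratic bounds for linear iterations on a path go back to Boyd et al. (2006). Olshevsky and Tsitsiklis (2011) reduce differentiable rules to the linear case through the Jacobian at consensus. At a kink there is no Jacobian, and we replace the spectral argument by a minimax construction of non-decaying orbits. Kovalev et al. (2021) bound gossip methods on switching graphs in terms of a network condition number. Theorem 3 instead concerns arbitrary nonlinear updates of one scalar.

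**Acceleration with Additional State.** Faster averaging is possible with momentum (Muthukrishnan et al., 1998; Olshevsky, 2017), lifted Markov chains (Jung et al., 2010), or stored histories (Sundaram and Hadjicostis, 2007). With a shared round counter, one can gather the values at the root of a tree and redistribute them (see Hendrickx et al., 2014). We use that routine, but must create its counter without any additional variable.

**Clipping and Self-Stabilization.** The lower threshold is due to Lee et al. (2025). Sign nonlinearities give finite-time consensus in continuous time (Cortés, 2006), but generally oscillate in discrete time. Recovery from arbitrary states is the subject of self-stabilization (Dijkstra, 1974). From that literature we borrow the "maximum plus one" clock (Gouda and Herman, 1990) and the idea of restarting after a failed local check (Awerbuch et al., 1991).

Olshevsky and Tsitsiklis already note that irregular rules might hide information in the digits of a real number. Their model leaves no digits free for this purpose, because every real vector is a legal input and the sum must be preserved in every round. Clipping from below is how we make room.

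## 3 Problem Formulation

Node $i\in[n]$ holds $x_i(t)\in\mathbb R$. A **local rule** for an undirected graph $G$ is a map $f_G:\mathbb R^n\to\mathbb R^n$ whose $i$-th coordinate depends only on the values at $i$ and its neighbors. The function used at node $i$ may depend on $i$ and $G$, but not on time. Write $\bar x$ for the mean of $x$ and $V(x)=\|x-\bar x\mathbf 1\|_2^2$. Multiples of $\mathbf 1$ are **consensus states**. Throughout, $\varepsilon\in(0,1)$.

We study both settings of Olshevsky and Tsitsiklis (2011).

**Assumption 1 (Fixed graph).** The iteration $x(t+1)=f_G(x(t))$ converges to $\bar x(0)\mathbf 1$ for every $x(0)\in\mathbb R^n$.

Let $T_G(\varepsilon)$ be the least $T$ such that $V(x(t))\le\varepsilon V(x(0))$ for all $t\ge T$ and all non-consensus $x(0)$.

**Assumption 2 (Switching graphs).** A local rule $f_G$ is given for every graph on $[n]$. The iteration $x(t+1)=f_{G(t)}(x(t))$ converges to $\bar x(0)\mathbf 1$ for every $x(0)$ and every *admissible* sequence, meaning that $\bigcup_{s\ge t}G(s)$ is connected for all $t$.

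A sequence is **$B$-connected** if $G(kB)\cup\dots\cup G(kB+B-1)$ is connected for all $k\ge0$. Define $T_B(\varepsilon)$ like $T_G(\varepsilon)$, with the worst case also taken over $B$-connected sequences. These sequences satisfy the connectivity condition of Olshevsky and Tsitsiklis, so our lower bounds apply to their convergence time.

A map is **piecewise smooth** if it is locally a pointwise selection from finitely many $C^1$ maps. With continuity added, this is the usual class $PC^1$ (Scholtes, 2012). A map is **piecewise affine** if it is affine on each cell of a locally finite partition into polyhedra, which need not be closed.

## 4 LadderClip: A Stateless Averaging Rule

For $0\le d\le u\le\infty$, the operator of Lee et al. (2025) is
$$BiClip(u,d,z)=\operatorname{sign}(z)\min\{u,\max\{d,|z|\}\},\qquad \operatorname{sign}(0)=0 .$$
Sending the clipped difference across each edge does not average: two nodes that differ by $d$ exchange their values forever. We therefore use a geometric ladder of lower thresholds, and let the edges read the amplified signals as a clock.

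**Parameters.** Let $G$ be connected, with $n\ge2$ and radius $h$. Fix a rooted spanning tree of height $h$. Only tree edges carry flow. Write an edge as $e=(v,p)$, with child $v$ and parent $p$. Let $N[e]$ be the set of tree edges meeting $v$ or $p$, let $n_v$ be the size of the subtree of $v$, and let $\operatorname{dep}(v)$ be its depth.

Choose integers $\kappa(e)\ge0$ that are pairwise distinct within each $N[e]$. On a line, the values $0,1,2$ suffice. Set
$$m=4h,\qquad b=2m+3,\qquad w_e=b^{\kappa(e)},\qquad F=(m+2)\max_e w_e,$$
$$H=4(m+2)nF,\qquad R=4n^2H,\qquad \Lambda_\ell=R^{\ell}.$$
For an integer vector $s$ indexed by edges, define
$$C_y(s)=\sum_{e=(v,y)}w_es_e-\sum_{e=(y,p)}w_es_e .$$
This is the gain of node $y$ when each edge $e$ sends $w_es_e$ toward the root. In particular, $\sum_yC_y(s)=0$.

**Reading the Clock.** The **level** of $e=(v,p)$ is the least $\ell\ge0$ with $\max\{|x_v|,|x_p|\}\le H\Lambda_\ell$. An edge of level $\ell$ is **active** if some nonzero $s\in\{-1,0,\dots,m\}^{N[e]}$ satisfies
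$$x_v=\Lambda_\ell C_v(s)+r_v,\qquad x_p=\Lambda_\ell C_p(s)+r_p,\qquad |r_v|,|r_p|\le\frac{\Lambda_\ell}{4n},\tag{1}$$
and, with $c=\max_{e'\in N[e]}|s_{e'}|$,
$$c<m,\qquad\text{or}\qquad s\equiv m\ \text{ and }\ r_v=r_p. \tag{2}$$
Such an $s$ is unique by Lemma 2. We call it the **view** of $e$, and call $c$ the **clock** of $e$. These quantities are recomputed from $(x_v,x_p)$ in every round.

**Algorithm 1: one round of $LadderClip$.** Each edge $e=(v,p)$ finds its level $\ell$ and computes a flow $\phi_e$.

1. If $e$ is not active, then $\phi_e=BiClip(\infty,\;w_e\Lambda_{\ell+1},\;x_v-x_p)$.
2. If $e$ is active and $c<m$, then $\phi_e=\Lambda_\ell w_e(c+1-s_e)+\rho_e$, where
$$\rho_e=\begin{cases}r_v,&2h\le c<3h,\\ -(n_v/n_p)\,r_p,&c=3h-1+\operatorname{dep}(v),\\ 0,&\text{otherwise.}\end{cases}$$
3. If $e$ is active and $c=m$, then $\phi_e=-\Lambda_\ell w_em$.

All edges then simultaneously move $\phi_e$ from $v$ to $p$.

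In Case 1 we have $|x_v-x_p|\le2H\Lambda_\ell<\Lambda_{\ell+1}$, so the flow is $w_e\Lambda_{\ell+1}\operatorname{sign}(x_v-x_p)$. This starts a clock one level higher. Case 2 synchronizes the clock, gathers the data at the root, and distributes the mean. Case 3 withdraws the flow that represented the clock.

## 5 Convergence of Stateless Averaging

Full proofs are in Appendices A–D.

**Theorem 1.** *On every connected graph of radius $h$, $LadderClip$ is a piecewise-affine local rule, and for every $x(0)\in\mathbb R^n$,*
$$x(t)=\bar x(0)\mathbf 1\qquad\text{for all }t\ge8h+2 .$$
*Moreover, $\|x(t)\|_\infty\le2R^2\max\{1,\|x(0)\|_\infty\}$ for all $t$.*

Exact averaging takes at least $\operatorname{diam}(G)\ge h$ rounds even with unlimited memory, since every output depends on every input. The round count is therefore optimal up to a constant.

**Corollary 1.** *On the line, a piecewise-affine rule achieves $T_G(\varepsilon)\le4n+2$ for every $\varepsilon$.*

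Kinks alone give no such improvement.

**Theorem 2.** *Let Assumption 1 hold on the line with $n\ge10$. If the rule is continuous and piecewise smooth in a neighborhood of some consensus state, then*
$$T_G(\varepsilon)\ge\frac{n^2}{192}\log\frac1\varepsilon .$$

By Lemma 1, every averaging rule on the line moves an amount $\phi_k(x_k,x_{k+1})$ from node $k+1$ to node $k$.

**Corollary 2.** *Suppose a piecewise-affine averaging rule on the line, with $n\ge10$, fixes all consensus states and violates the bound of Theorem 2 for some $\varepsilon$. Then for all but countably many $a\in\mathbb R$, there are $k$ and $d>0$ such that $|\phi_k|\ge d$ at all points near $(a,a)$ on one side of the diagonal.*

For switching graphs, we can dispense with derivatives entirely.

**Theorem 3.** *Let Assumption 2 hold with $n\ge10$. If every $f_G$ is continuous, then for every $B\ge1$,*
$$\left\lceil\frac{T_B(\varepsilon)}{B}\right\rceil\ge\frac{n^2}{64}\log\frac1\varepsilon .$$
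*For $B\ge2$, the same bound holds without continuity.*

For $B=1$, lazy Metropolis averaging matches this order (Nedić et al., 2018).

**Discussions.** The table summarizes the bounds for constant $\varepsilon$. Its first row is the earlier result.

| Class of rules | Fixed line | Switching, $B=1$ | Switching, $B\ge2$ |
|---|---|---|---|
| Differentiable | $\Omega(n^2)$ | $\Omega(n^2)$ | $\Omega(n^2B)$ |
| Continuous and piecewise smooth | $\Omega(n^2)$ | $\Omega(n^2)$ | $\Omega(n^2B)$ |
| Continuous | open | $\Omega(n^2)$ | $\Omega(n^2B)$ |
| Piecewise smooth, jumps allowed | $\Theta(n)$ | open | $\Omega(n^2B)$ |

On the line $R=O(n^7)$, so the temporary clock occupies only $O(\log n)$ additional leading bits. However, $LadderClip$ assumes exact arithmetic and uses equality tests, and we do not claim that it tolerates rounding. Olshevsky and Tsitsiklis cited quantization as a reason to avoid discontinuous rules. Theorems 2 and 3 give the answer under that restriction.

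## 6 Conclusion

Clipping from below lets a time-invariant rule with one scalar per node average exactly, in optimal time up to a constant, on any fixed graph. For piecewise-smooth rules on the line, continuity near consensus restores the quadratic lower bound. In the worst case over switching graphs, that bound holds for all continuous algorithms.

Two variants remain open, as marked in the table: continuous rules on a fixed line that are not piecewise smooth near any consensus state, and discontinuous algorithms on switching graphs that are connected in every round.

## References

- Awerbuch, B., Patt-Shamir, B., and Varghese, G. Self-stabilization by local checking and correction. *FOCS*, 1991.
- Boyd, S., Diaconis, P., Sun, J., and Xiao, L. Fastest mixing Markov chain on a path. *American Mathematical Monthly*, 2006.
- Cortés, J. Finite-time convergent gradient flows with applications to network consensus. *Automatica*, 2006.
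- Dijkstra, E. W. Self-stabilizing systems in spite of distributed control. *Communications of the ACM*, 1974.
- Gouda, M. G. and Herman, T. Stabilizing unison. *Information Processing Letters*, 1990.
- Hendrickx, J. M., Jungers, R. M., Olshevsky, A., and Vankeerberghen, G. Graph diameter, eigenvalues, and minimum-time consensus. *Automatica*, 2014.
- Jung, K., Shah, D., and Shin, J. Distributed averaging via lifted Markov chains. *IEEE Transactions on Information Theory*, 2010.
- Kovalev, D., Gasanov, E., Gasnikov, A., and Richtárik, P. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. *NeurIPS*, 2021.
- Lee, S. H., Zaheer, M., and Li, T. Efficient distributed optimization under heavy-tailed noise. *ICML*, 2025. arXiv:2502.04164.
- Muthukrishnan, S., Ghosh, B., and Schultz, M. H. First- and second-order diffusive methods for rapid, coarse, distributed load balancing. *Theory of Computing Systems*, 1998.
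- Nedić, A., Olshevsky, A., and Rabbat, M. G. Network topology and communication-computation tradeoffs in decentralized optimization. *Proceedings of the IEEE*, 2018.
- Olshevsky, A. *Efficient Information Aggregation Strategies for Distributed Control and Signal Processing*. PhD thesis, MIT, 2010. arXiv:1009.6036.
- Olshevsky, A. Linear time average consensus and distributed optimization on fixed graphs. *SIAM Journal on Control and Optimization*, 2017.
- Olshevsky, A. and Tsitsiklis, J. N. A lower bound for distributed averaging algorithms on the line graph. *IEEE Transactions on Automatic Control*, 2011. arXiv:1003.5941.
- Scholtes, S. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.
- Sundaram, S. and Hadjicostis, C. N. Finite-time distributed consensus in graphs with time-invariant topologies. *American Control Conference*, 2007.

## A Conservation and Edge Flows

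**Lemma 1.** *Under either assumption, $f_G$ preserves the sum of the coordinates. For $S\subset[n]$, let $\gamma_S(x)=\sum_{i\in S}(f_G(x)_i-x_i)$.*

1. *If $\{i,j\}$ is the only edge leaving $S$, then $\gamma_S$ depends only on $(x_i,x_j)$.*
2. *Under Assumption 2, if no edge leaves $S$, then $\gamma_S=0$.*
3. *If $f_G$ is continuous at $a\mathbf 1$, then $f_G(a\mathbf 1)=a\mathbf 1$.*

*Proof.* The tail of a convergent trajectory $x,f_G(x),\dots$ is a trajectory from $f_G(x)$ with the same limit. Hence $x$ and $f_G(x)$ have the same mean.

It follows that $\gamma_S=-\gamma_{S^c}$. In part 1, with $i\in S$, the left side depends only on the values in $S\cup\{j\}$ and the right side only on those in $S^c\cup\{i\}$. This proves part 1.

In part 2, the same argument makes $\gamma_S$ constant. Along a convergent trajectory that uses $G$ infinitely often, the increments tend to zero, so the constant is zero. For part 3, pass to the limit along such a trajectory with mean $a$. ∎

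When $G$ is a tree, part 1 assigns a flow to every edge, and the change at a node is the signed sum of its incident flows.

## B Convergence of LadderClip

The weights in $N[e]$ are distinct powers of $b$. Thus, for integers $|z_{e'}|<b$ and any choice of signs,
$$\sum_{e'\in N[e]}\pm w_{e'}z_{e'}=0\quad\Longrightarrow\quad z=0. \tag{3}$$

**Lemma 2 (Decoding).** *Let $e=(v,p)$, and let $s$ be a nonzero integer vector on $N[e]$ with $\|s\|_\infty\le2m+1$ and $|s_e|\le m$. Suppose that $|x_y-\Lambda_\ell C_y(s)|\le\Lambda_\ell/4$ for $y=v,p$. Then $x_v\ne x_p$, and $e$ has level at least $\ell$. If $\|s\|_\infty\le m$, then $|x_v|,|x_p|\le nF\Lambda_\ell$ and the level is exactly $\ell$.*

*Furthermore, views are unique, and two active edges of equal level that share a node have views that agree on all edges at that node.*

*Proof.* The integer $C_p(s)-C_v(s)$ has digit $2s_e$ at $e$ and digits $\pm s_{e'}$ elsewhere. It is nonzero by (3), so $|x_v-x_p|\ge\Lambda_\ell/2$. One of $C_v(s),C_p(s)$ is nonzero, so one endpoint has magnitude at least $3\Lambda_\ell/4>H\Lambda_\ell/R$. Hence the level is at least $\ell$.

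If $\|s\|_\infty\le m$, then $|C_y(s)|+1/4\le nF\le H$, which gives the upper bounds.

Finally, (1) determines $C_y(s)$ as the integer nearest to $x_y/\Lambda_\ell$. By (3), this determines the entries of a view on the edges at $y$. ∎

An edge with equal endpoints is therefore never active and sends zero flow, so consensus states are fixed. Each level is divided into finitely many polyhedral cells on which $\phi_e$ is affine, and a bounded set meets finitely many levels. Thus the rule is piecewise affine.

Say that an edge **escalates at level $\ell$** if it has level $\ell$, has unequal endpoints, and is not active. It then sends $\pm w_e\Lambda_{\ell+1}$. By inspection of Algorithm 1, every other edge of level at most $\ell$ satisfies
$$|\phi_e|\le F\Lambda_\ell. \tag{4}$$

We first show that escalating above all current values produces the average.

**Lemma 3 (After an escalation).** *If $\|x(t)\|_\infty\le\frac34H\Lambda_\ell$ and an edge $e_0$ escalates at level $\ell$ at time $t$, then $x(t+m+1)$ is a consensus state.*

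*Proof.* Write $\Lambda=\Lambda_{\ell+1}$. Regard two edges as adjacent if they share a node. Any two edges are then at distance at most $2h-1$.

*Synchronization.* We claim that for $0\le j\le2h$,
$$x(t+j)=\Lambda C(s)+r,\qquad \|r\|_\infty\le\left(\tfrac34H+jnF\right)\Lambda_\ell\le H\Lambda_\ell, \tag{5}$$
where $s$ has entries in $\{-1,0,\dots,m\}$, $\|s\|_\infty\le j$, and $|s_e|=j$ for all edges within distance $j-1$ of $e_0$.

For $j=0$, take $s=0$. Suppose that the claim holds for some $j<2h$, and consider an edge $e$.

If $s$ vanishes on $N[e]$, then $e$ sees $(r_v,r_p)$ and has level at most $\ell$. If it escalates at level $\ell$, record its flow by setting $s_e=\pm1$. This happens to $e_0$ when $j=0$. Otherwise add its flow, which is bounded by (4), to $r$.

If $s$ does not vanish on $N[e]$, then Lemma 2 and $H\Lambda_\ell=\Lambda/(4n^2)$ show that $e$ is active at level $\ell+1$, with view $s|_{N[e]}$. Its clock satisfies $c\le j<2h$. Hence $\rho_e=0$, and its flow changes $s_e$ to $c+1$. For $j\ge1$, every edge within distance $j$ of $e_0$ has $c=j$.

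This proves the claim. Since $2h\ge2$, we have $s\equiv2h$ at time $t+2h$. At that time,
$$\|r\|_1\le nH\Lambda_\ell=\frac{\Lambda}{4n},\qquad \sum_yr_y=n\bar x .$$

*Gathering and distribution.* While $s\equiv c<m$ and $\|r\|_1\le\Lambda/(4n)$, every edge is active. One round then increases all entries of $s$ by one and applies the flows $\rho_e$ to $r$.

For $c=2h,\dots,3h-1$, each non-root node passes its entire residual to its parent. This does not increase $\|r\|_1$. After these $h$ rounds, the root has residual $n\bar x$ and all other residuals are zero.

At clock $3h-1+k$, each node $p$ of depth $k-1$ has residual $n_p\bar x$, by induction on $k$. It passes $n_v\bar x$ to each child $v$ and keeps $\bar x$. The norm $\|r\|_1$ is unchanged.

At time $t+m$ we therefore have $s\equiv m$ and $r=\bar x\mathbf 1$. Condition (2) holds on every edge, and Case 3 removes $\Lambda C(s)$. ∎

The input may happen to resemble a running clock. The next lemma shows that this cannot delay an escalation for long, unless consensus is reached.

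**Lemma 4 (Without an escalation).** *Suppose that at times $t,\dots,t+m$, all edges have level at most $\ell$ and none escalates at level $\ell$. If some edge of level $\ell$ has unequal endpoints at time $t$, then $x(t+m)$ is a consensus state.*

*Proof.* Write $\Lambda=\Lambda_\ell$. During this interval, every flow has the form
$$\Lambda w_ez_e+\theta_e,\qquad z_e\in\mathbb Z,\quad |z_e|\le m+1,\quad |\theta_e|\le\frac{\Lambda}{4n}.$$
For active edges of level $\ell$, this follows from Algorithm 1. Other edges of level $\ell$ send zero. An escalation at level $\ell-1$ has $z_e=\pm1$ and $\theta_e=0$. All remaining flows have magnitude at most $F\Lambda/R$, and we take $z_e=0$.

Suppose that $e$ is active at level $\ell$, with view $s$, at a time before $t+m$. After the round, its endpoint values are within $\Lambda/4$ of $\Lambda C_y(s+z)$, because each node has at most $n-1$ incident edges. Also $\|s+z\|_\infty\le2m+1$ and $|s_e+z_e|\le m$.

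If $s+z$ is nonzero on $N[e]$, Lemma 2 shows that $e$ again has level $\ell$ and unequal endpoints. It does not escalate, so it is active with some view $s'$. Rounding gives $C_y(s')=C_y(s+z)$ at both endpoints. Since $\|s'-s-z\|_\infty\le2m+2<b$, (3) yields
$$s+z\ne0\text{ on }N[e]\quad\Longrightarrow\quad e\text{ is next active at level }\ell\text{ with view }s+z. \tag{6}$$

The edge in the hypothesis is active at time $t$. While its clock $c$ is below $m$, we have $s_e+z_e=c+1$, so by (6) it stays active and its clock increases. Thus, at some time $t'\le t+m-1$, an edge $e$ is active at level $\ell$ with clock $m$. By (2), its view is identically $m$.

Let $e'\ne e$ share a node $y$ with $e$. By (3), $C_y(m\mathbf 1)\ne0$, so $e'$ has level $\ell$ at time $t'$. If $e'$ were not active, it would send zero. Then (6) would give $e$ a view with entry $0$ at $e$ and entry $m$ at $e'$, contradicting (2). Hence $e'$ is active, and its clock is $m$ by Lemma 2.

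By connectivity, every edge is active at level $\ell$ with clock $m$ at time $t'$. Condition (2) gives $x(t')=\Lambda C(m\mathbf 1)+r$ with $r$ constant, and Case 3 gives $x(t'+1)=r$. ∎

**Proof of Theorem 1.** Assume that $x(0)$ is not a consensus state. Let $\ell\ge0$ be least with $\|x(0)\|_\infty\le H\Lambda_\ell/2$. By (4) and induction,
$$\|x(t)\|_\infty\le\left(\tfrac12H+tnF\right)\Lambda_\ell\le\tfrac34H\Lambda_\ell$$
for every $t\le m+1$ that is not preceded by an escalation at level $\ell$. If such an escalation occurs by time $m+1$, Lemma 3 gives consensus by time $2m+2=8h+2$.

Suppose that none occurs. In a non-consensus state, connectivity gives an edge with unequal endpoints, one of which has magnitude $\|x\|_\infty$. If $\ell=0$ or $\|x(0)\|_\infty>H\Lambda_{\ell-1}$, this edge has level $\ell$, and Lemma 4 applies at time $0$.

Otherwise, $H\Lambda_{\ell-1}/2<\|x(0)\|_\infty\le H\Lambda_{\ell-1}$, and the edge has level $\ell-1$. It is not active, by Lemma 2 and $nF<H/2$, so it escalates at level $\ell-1$. Consequently,
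$$x(1)=\Lambda_\ell C(s)+r,\qquad \|r\|_\infty\le(H+nF)\Lambda_{\ell-1}\le\Lambda_\ell/4,$$
for a nonzero $s$ with entries in $\{0,\pm1\}$. By (3), $\|x(1)\|_\infty>H\Lambda_{\ell-1}$. Either $x(1)$ is a consensus state or Lemma 4 applies at time $1$.

The rule preserves the sum, so the consensus value is $\bar x(0)$. In every case the levels stay at most $\ell+1$, so $\|x(t)\|_\infty\le H\Lambda_{\ell+1}$. This is at most $R^2$ when $\ell=0$, and at most $2R^2\|x(0)\|_\infty$ otherwise. ∎

Corollary 1 follows because the line has radius $\lfloor n/2\rfloor$.

## C Lower Bound on a Fixed Line

By Lemma 1, $f_G(x)_k=x_k+\phi_k-\phi_{k-1}$, where $\phi_k=\phi_k(x_k,x_{k+1})$ and $\phi_0=\phi_n=0$. Write $\delta_\pm=\max\{\pm\delta,0\}$.

**Lemma 5 (Two slopes per edge).** *Under the hypotheses of Theorem 2, there are reals $a,\alpha_k,\beta_k$ such that, for every $k$,*
$$\phi_k(a+y,a+z)=\alpha_k(z-y)_+-\beta_k(z-y)_-+o(|y|+|z|).$$

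*Proof.* Near an interval of the diagonal, each $\phi_k$ is a continuous selection from finitely many $C^1$ functions $\chi$. It vanishes on that interval by Lemma 1. The zeros of $a\mapsto\chi(a,a)$ with nonzero derivative are isolated, hence countable. Choose $a$ outside all these sets.

By continuity, only pieces that vanish at $(a,a)$ are selected nearby. Each such piece equals $\gamma_\chi(z-y)+o(|y|+|z|)$ for some constant $\gamma_\chi$.

Fix $\eta\in(0,1)$ and consider the connected set
$$\{(y,z):\ z-y\ge\eta(|y|+|z|),\ \ 0<|y|+|z|<r\}.$$
On this set, $\phi_k(a+y,a+z)/(z-y)$ is continuous, and its distance from the finite set $\{\gamma_\chi\}$ tends uniformly to zero as $r\to0$. It therefore tends to a single value $\alpha_k$. The cones are nested, so $\alpha_k$ does not depend on $\eta$. The opposite cones give $\beta_k$.

Outside both cones, the error in the claimed expansion is $(O(\eta)+o(1))(|y|+|z|)$. Letting $\eta\to0$ finishes the proof. ∎

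**Proof of Theorem 2.** Assume that $T=T_G(\varepsilon)$ is finite. On the space $\mathcal Z$ of mean-zero vectors, define
$$E(x)=\frac12\sum_{k=1}^{n-1}\left[\alpha_k(x_{k+1}-x_k)_+^2+\beta_k(x_{k+1}-x_k)_-^2\right],\qquad g(x)=x-\nabla E(x).$$
The function $E$ is $C^1$. The map $g:\mathcal Z\to\mathcal Z$ is Lipschitz and positively homogeneous. By Lemma 5 and induction on $t$, we have $(f_G^t(a\mathbf 1+\sigma x)-a\mathbf 1)/\sigma\to g^t(x)$ as $\sigma\downarrow0$. Therefore
$$\|g^t(x)\|_2^2\le\varepsilon\|x\|_2^2\qquad\text{for all }x\in\mathcal Z,\ t\ge T. \tag{7}$$

*Step 1: all slopes are positive.* Let $x^*$ minimize $2E$ on the unit sphere of $\mathcal Z$, with value $\lambda$. Lagrange multipliers and Euler's identity give $\nabla E(x^*)=\lambda x^*$. If $\lambda\le1$, then
$$g^t(x^*)=(1-\lambda)^tx^*. \tag{8}$$
Thus (7) forces $\lambda>0$. Evaluating $E$ on vectors with one nonzero increment shows that all $\alpha_k,\beta_k$ are positive. In particular, $E$ is strongly convex on $\mathcal Z$.

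*Step 2: every edge has a slope below one.* Suppose that $\alpha_k,\beta_k\ge1$ for some $k$. For $\mu\ge1$ and $y,z\in\mathcal Z$, put
$$J_\mu(y,z)=E(y+z)+E(y-z)+(\mu-1)\|y\|_2^2-(\mu+1)\|z\|_2^2,$$
$$j_\mu(z)=\min_yJ_\mu(y,z),\qquad M(\mu)=\max_{\|z\|_2=1}j_\mu(z).$$
The minimizer $y$ is unique. Comparison with $y=0$ bounds it uniformly in $\mu$ when $z$ is bounded. Hence $M$ is continuous. By Danskin's theorem, $j_\mu$ is differentiable, with gradient $\nabla_zJ_\mu$ evaluated at the minimizer.

Take $z_{k+1}=-z_k=1/\sqrt2$, with all other coordinates zero. For any $y$, writing $\sigma=y_{k+1}-y_k$,
$$E(y+z)+E(y-z)\ge\tfrac12\left[(\sigma+\sqrt2)^2+(\sigma-\sqrt2)^2\right]\ge2 .$$
Thus $M(1)\ge0$. Taking $y=0$ shows that $M(\mu)\to-\infty$ as $\mu\to\infty$. So $M(\mu)=0$ for some $\mu\ge1$.

By homogeneity, $j_\mu\le0$ on all of $\mathcal Z$, with equality at a unit vector $z$. At this $z$ and its minimizer $y$, both partial gradients of $J_\mu$ vanish. With $x^\pm=y\pm z$, these equations read
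$$\nabla E(x^+)+\nabla E(x^-)=-(\mu-1)(x^++x^-),$$
$$\nabla E(x^+)-\nabla E(x^-)=(\mu+1)(x^+-x^-).$$
Adding and subtracting gives $g(x^\pm)=\mu x^\mp$. Hence $g^{2t}(x^\pm)=\mu^{2t}x^\pm$. Since $x^+\ne x^-$, at least one of them is nonzero, which contradicts (7).

*Step 3: a slow direction.* By Step 2, there is a set $K$ of $q\ge(n-1)/2$ edges on which either all $\alpha_k<1$ or all $\beta_k<1$. Let $x\in\mathcal Z$ have increments $+1$ on $K$ in the first case, increments $-1$ on $K$ in the second, and zero increments elsewhere.

Then $2E(x)<q$. The coordinates of $x$ take $q+1$ values at unit spacing, so $\|x\|_2^2\ge q(q+1)(q+2)/12$. Consequently,
$$\lambda<\frac{12}{(q+1)(q+2)}\le\frac{48}{n^2}<\frac12 .$$
Equations (7) and (8) give $\varepsilon\ge(1-\lambda)^{2T}\ge e^{-4\lambda T}$, which proves the theorem. ∎

**Proof of Corollary 2.** For all but countably many $a$, a small disc around $(a,a)$ meets the cell boundaries of the $\phi_k$ only along the diagonal. Each $\phi_k$ is then affine on each open half-disc. Discard also the countably many $a$ that are isolated zeros of an affine piece restricted to the diagonal.

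If all the pieces on these half-discs vanished at $(a,a)$, they would vanish along the diagonal. The rule would then be continuous near $a\mathbf 1$, and Theorem 2 would apply. So some piece is nonzero at $(a,a)$, and is bounded away from zero nearby. ∎

## D Lower Bound on Switching Graphs

Call the flow on an edge **downhill** if it always moves a positive amount from the larger endpoint value to the smaller, and is zero when they are equal. The amount may be arbitrarily large.

**Lemma 6.** *Let Assumption 2 hold with $n\ge3$, and let every $f_G$ be continuous. If $G$ is a spanning tree, then all its edge flows are downhill.*

*Proof.* All flows below vanish at equal endpoint values, by Lemma 1.

*Step 1: graphs with one edge.* Let $G_{ij}$ have the single edge $\{i,j\}$. By Lemma 1, its rule changes only $x_i$ and $x_j$, and preserves their sum. Let $\phi_{ij}(x_i,x_j)$ be the gain of node $i$. Cycling through the graphs $G_{jl}$, $l\ne j$, gives an admissible sequence.

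If $\phi_{ij}(a,a')=0$ for some $a\ne a'$, this sequence fixes the state with value $a$ at $i$ and $a'$ elsewhere, which is impossible. By continuity, $\phi_{ij}$ therefore has constant sign on each side of the diagonal.

If the two signs agree, then $x_i$ is monotone along the sequence, in a direction independent of the input. Starting it on the wrong side of the mean contradicts convergence. So the flow is either downhill or always directed from the smaller value to the larger.

Suppose the latter. Repeating $G_{ij}$ from $x_i\ne x_j$ drives the two values monotonically apart. A finite limit would be an off-diagonal zero of $\phi_{ij}$, so $|x_i|,|x_j|\to\infty$. Start with mean zero and $x_i\ne x_j$, and repeat the following operations.

1. Apply $G_{ij}$ at least once, and until $|x_i|\ge1$.
2. Apply the next graph in a cyclic list of the $G_{jl}$ with $l\ne i,j$.
3. If now $x_j=x_i$, choose $l$ with $x_l\ne x_j$ and apply $G_{jl}$. Such an $l$ exists because the mean is zero, and this restores $x_j\ne x_i$.

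The sequence is admissible, but $|x_i|\ge1$ infinitely often. This contradiction shows that every $G_{ij}$ is downhill.

*Step 2: trees.* Let $\{i,j\}$ be an edge of the tree $G$. Let $S$ be the side containing $i$, and let $\phi(x_i,x_j)$ be the gain of $S$. An off-diagonal zero of $\phi$ would give a non-consensus fixed point that is constant on each side. Hence $\phi$ has constant sign on $\{x_i<x_j\}$. Suppose that this sign is negative.

Take a mean-zero state whose mean over $S$ is $-\nu<0$. We can make $x_i<0$ using only single edges inside $S$. Indeed, if $x_i\ge0$, choose $l\in S$ with $x_l\le-\nu$ and repeat $G_{il}$. By Step 1 and continuity, $x_i$ reaches, passes or converges to the midpoint of the pair. It thus decreases by at least $\nu/4$ in finitely many rounds. The mean over $S$ is unchanged, so finitely many repetitions give $x_i<0$.

Likewise, single edges inside $S^c$ can make $x_j>0$. Now apply $G$, which decreases the sum over $S$ further. Repeating the whole procedure gives an admissible sequence along which this sum stays negative and bounded away from zero, contradicting Assumption 2.

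So $\phi>0$ on $\{x_i<x_j\}$. Exchanging the two sides proves the other half of the claim. ∎

For a mean-zero vector $x$, let $S_j(x)$ be the sum of its $j$ smallest coordinates. Then $S_j\le0$, the sequence $j\mapsto S_j$ is convex, and $S_j$ is at most the sum of any $j$ coordinates. Put $q=\lfloor n/2\rfloor$.

**Lemma 7.** *Let Assumption 2 hold. Suppose that $B\ge2$, or that $B=1$ and all rules are continuous. From every mean-zero state $x$, some $B$ graphs with connected union lead to a state $x'$ satisfying*
$$S_j(x')\le\tfrac12\left(S_{j-2}(x)+S_{j+2}(x)\right),\qquad j=2,4,\dots,2q-2. \tag{9}$$

*Proof.* Name the nodes by rank, so that $x_1\le\dots\le x_n$, and abbreviate $S_j=S_j(x)$.

*Case $B=1$.* Use the path $1,3,2,5,4,\dots$, obtained from the sorted order by exchanging $j$ and $j+1$ for every even $j\le2q-2$. For such $j$, the first $j$ nodes of the path are $\{1,\dots,j-1,j+1\}$. The only edge leaving this set joins $j+1$, inside, to $j$, outside. Since $x_{j+1}\ge x_j$, Lemma 6 shows that the set gains nothing. Hence
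$$S_j(x')\le S_{j-2}+x_{j-1}+x_{j+1}\le S_{j-2}+\tfrac12(x_{j-1}+x_j+x_{j+1}+x_{j+2}),$$
which is (9).

*Case $B\ge2$.* First use the matching $\{1,2\},\dots,\{2q-1,2q\}$. By Lemma 1, each pair keeps its sum. Rename the nodes within each pair so that the smaller new value comes first. For odd $j\le2q-1$, the first $j$ values now sum to at most $(S_{j-1}+S_{j+1})/2$.

Next use the matching $\{2,3\},\{4,5\},\dots$ in the new names. It preserves these prefix sums, and the two matchings together form a spanning path. Fill the remaining rounds with the empty graph, which changes nothing by Lemma 1.

We obtain $S_j(x')\le(S_{j-1}+S_{j+1})/2$ for odd $j\le2q-1$. For even $j$, two uses of convexity give
$$S_j(x')\le\tfrac14(S_{j-2}+2S_j+S_{j+2})\le\tfrac12(S_{j-2}+S_{j+2}).\qquad∎$$

**Proof of Theorem 3.** For mean-zero $x$, define
$$P(x)=-\sum_{i=1}^{q-1}\sin(\pi i/q)\,S_{2i}(x).$$
If $x\ne0$, then $0<P(x)\le n^2\sqrt{V(x)}$. Multiply (9), with $j=2i$, by $-\sin(\pi i/q)$ and sum over $i$. Since $S_0=0$ and $S_{2q}\le0$, the sine addition formula gives
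$$P(x')\ge\cos(\pi/q)\,P(x).$$
Starting from any nonzero mean-zero vector, Lemma 7 therefore produces a $B$-connected sequence with
$$P(x(kB))\ge\cos^k(\pi/q)\,P(x(0))>0\qquad\text{for all }k .$$

Assume that $K=\lceil T_B(\varepsilon)/B\rceil$ is finite. Shifting the sequence by a multiple of $B$ preserves $B$-connectivity, so $V(x(kKB))\le\varepsilon^kV(x(0))$. Comparing the two estimates and letting $k\to\infty$ gives
$$\cos^{2K}(\pi/q)\le\varepsilon .$$
For $n\ge10$, we have $q\ge\max\{5,\,0.45n\}$. Using $\cos\theta\ge1-\theta^2/2$ and $-\log(1-y)\le\frac54y$ for $0\le y\le\frac15$, we find
$$-2\log\cos(\pi/q)\le\frac54\cdot\frac{\pi^2}{q^2}\le\frac{64}{n^2}.$$
Hence $K\ge\frac{n^2}{64}\log\frac1\varepsilon$. ∎
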